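# Water Levels in Municipal Flood Mitigation: a Short Validity Proof for a Mixed-Integer Programming Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**
Boeckmann and Thielen introduced a mixed-integer program for planning precautions against flash floods. Their main theorem states that, if the node heights after taking the selected actions are pairwise distinct, every feasible solution has the water levels computed by a combinatorial flooding algorithm. The original proof uses about sixty intermediate statements. In this paper, we give a self-contained proof that consists of two short lemmas and one loop invariant. We extract three local conditions from the program and show that every step of the algorithm preserves them. As in the original model, the rainfall, the node areas, and the flow ratios are positive. Two further assumptions of the original theorem, a connected graph and a non-flooded highest node, are not needed.

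**Keywords** Mixed-integer programming · Flood mitigation · Graph algorithms

## 1 Introduction

A municipality that prepares for heavy rain has to decide which basins, ditches, and embankments to build. Each of these actions alters the terrain and, with it, the places where water collects. An optimization model for this decision is only meaningful if its constraints force the correct water levels for every choice of actions.

Boeckmann and Thielen [1] define the water levels by a combinatorial algorithm and model them by a mixed-integer program (MIP); see also the dissertation [2]. Their Theorem 1 states that the two descriptions agree. The proof [1, Appendix 4] characterizes the flooded subgraphs, their volumes, and their inflows and outflows, once for the MIP and once for the algorithm. It then compares the two from the highest node downwards. We are not aware of any other proof.

The filling and spilling of depressions has also been studied in computational geometry. Liu and Snoeyink [3] compute basin hierarchies, and Arge, Revsbæk, and Zeh [4] compute the time at which each vertex is flooded. Models in which water splits among several downhill edges are treated in [5, 6]. These works give algorithms and are not concerned with the solutions of a MIP.

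Two ingredients of our proof have precedents. Condition (B2) below is Meyer's definition of a flooding of a node-weighted graph [7], written for downhill arcs. Moreover, subtracting the water already moved from the flow of a given final state is in the spirit of odometer arguments for the divisible sandpile; see Levine and Peres [8]. No result from these works is used.

### 1.1 Our Contribution

We prove the theorem of [1] without analyzing flooded subgraphs. The idea is to fix the water surface of a feasible MIP solution and to carry it through the run of the algorithm. This surface satisfies three local conditions (Lemma 1), which imply a lower bound on the water stored at a leaf (Lemma 2). The bound shows that the algorithm only joins nodes at which the surface has the same height, so the conditions survive each join. At termination, the same bound determines the surface. Table 1 compares the two proofs.

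**Table 1** Comparison with the original proof

| | [1] | This paper |
|---|---|---|
| Intermediate statements | about 60 | 2 |
| Assumes pairwise distinct heights | yes | yes |
| Assumes a weakly connected graph | yes | no |
| Assumes a non-flooded highest node | yes | no |

## 2 Problem Description

In this section, we recall the model, the algorithm, and the relevant constraints from [1].

### 2.1 Graph-Based Model

The input contains a directed graph $G=(V,R)$ with geodesic heights, an area $a_v>0$ for each node, a ratio $\rho_r>0$ for each arc, and an amount $\mathrm{rain}>0$ per unit area. The extended graph $G^{\mathrm{ex}}$ additionally contains the inverse $\overleftarrow r$ of each arc $r$, with the same ratio.

Fix a set $D$ of actions. A node that carries basins or ditches from $D$ is lowered by the largest of their depths. Any other node is raised by the largest height of an embankment from $D$ on it, if there is one. We denote the resulting heights by $h_v$ and assume throughout, as in [1], that they are **pairwise distinct**. The graph $G^D$ consists of the arcs of $G^{\mathrm{ex}}$ that point downhill with respect to $h$.

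We call a finite directed graph with such heights, areas, and ratios a *terrain* if all its arcs point downhill. Parallel arcs are allowed. The arcs entering and leaving $v$ form the sets $\delta^-(v)$ and $\delta^+(v)$. A *leaf* is a node without outgoing arcs, and a *parent* of $v$ is the start node of an arc entering $v$. For a real vector $g$ on the arcs and a leaf $u$, we put

$$\operatorname{net}_g(v):=\sum_{r\in\delta^-(v)}g_r-\sum_{r\in\delta^+(v)}g_r,\qquad \operatorname{cap}(u):=a_u\cdot\min\{h_v-h_u: v\text{ is a parent of }u\},$$

where $\min\emptyset=\infty$.

### 2.2 Computing the Water Levels

The following is Algorithm 6 of [1] with its subroutines, without iteration indices. It maintains a current terrain, the elapsed proportion $s$ of the rain event, and, for each current node $v$, an excess $e_v$ and a set $\mathrm{repres}_v$ of represented nodes. It starts with $G^D$, $s=0$, $e=0$, and $\mathrm{repres}_v=\{v\}$, and repeats three steps.

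1. **Compute the flows.** From top to bottom, each non-leaf $v$ distributes $\mathrm{rain}\cdot a_v$ plus its inflow among its outgoing arcs in proportion to their ratios. Call the resulting flow $\varphi$, and put
$$i_v:=\mathrm{rain}\cdot a_v+\operatorname{net}_\varphi(v).$$
Thus, $i_v=0$ at non-leaves and $i_v>0$ at leaves.

2. **Advance the rain.** Choose a leaf $\hat u$ minimizing $p_u:=(\operatorname{cap}(u)-e_u)/i_u$, and let $p:=\min\{p_{\hat u},1-s\}$. Replace $e$ by $e+p\,i$ and $s$ by $s+p$.

3. **Stop or join.** If $s=1$, stop and return
$$y.\mathrm{wl}_v:=e_q/a_q+h_q-h_v\qquad\text{for each current node }q\text{ and each }v\in\mathrm{repres}_q.$$
Otherwise, let $\hat v$ be the lowest parent of $\hat u$. Delete the arcs from $\hat v$ to $\hat u$ and redirect the other arcs entering $\hat u$ to $\hat v$, keeping their ratios. Add $a_{\hat u}$ to $a_{\hat v}$, add the nodes of $\mathrm{repres}_{\hat u}$ to $\mathrm{repres}_{\hat v}$, and delete $\hat u$.

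A join yields a terrain again because $\hat v$ is the lowest parent. It removes one node, so the algorithm terminates, and the sets $\mathrm{repres}_q$ always partition $V$. A leaf never acquires an outgoing arc, so $e$ vanishes at all non-leaves. By the choice of $p$, we have after Step 2

$$s\le1,\qquad e_u\le\operatorname{cap}(u)\text{ for every leaf }u,\qquad e_{\hat u}=\operatorname{cap}(\hat u)\text{ if }s<1. \tag{$*$}$$

The convention $\min\emptyset=\infty$ matters only outside the assumptions of [1]. Indeed, in a weakly connected terrain, a leaf without a parent is the only remaining node, and then every node ends up flooded.

### 2.3 Mixed-Integer Programming Formulation

Let $x$ be a feasible solution of the MIP that takes exactly the actions in $D$. It has water levels $\mathrm{wl}_v\ge0$, flows $f_r\ge0$ on $G^{\mathrm{ex}}$, and binary variables marking arcs as *active* and as *full*. An arc and its inverse are full simultaneously. Constraint numbers refer to [1, Appendix 3].

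Constraints (3)–(14) encode the rule for the heights from Section 2.1, so the height variables equal $h$. Constraints (15) and (16) record which arcs point downhill, and (17)–(20), (29), and (30) define products of binary variables. After substituting these, the constraints that we need read as follows, where $r$ is any arc of $G^D$, from $u$ to $v$.

- **(M1)** At every node $w$, the volume $a_w\mathrm{wl}_w$ equals $\mathrm{rain}\cdot a_w$ plus the inflow minus the outflow of $f$. *[(1), (2)]*
- **(M2)** If $r$ is full, then $h_u+\mathrm{wl}_u=h_v+\mathrm{wl}_v$. *[(36)]*
- **(M3)** If $r$ is not full, then $\mathrm{wl}_v<h_u-h_v$ and $\mathrm{wl}_u=0$. *[(22), (24), (32), (33)]*
- **(M4)** If $r$ is not full, then $r$ is active and $f_{\overleftarrow r}=0$. *[(27), (28), (34), (35)]*
- **(M5)** If $r$ is active and not full, then $f_{r'}/\rho_{r'}\le f_r/\rho_r$ for every arc $r'$ of $G^{\mathrm{ex}}$ leaving $u$. *[(31.1), (31.2)]*

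The other constraints only restrict $x$ further.

In the printed formula (1), the symbols $\delta^+$ and $\delta^-$ are interchanged. Statement (M1) has the sign used in the text and the proofs of [1]. For (27) and (31), we follow the formulas, which say more than their verbal summaries. In particular, (M5) also bounds the flow on full arcs $r'$.

## 3 Proof of Validity of the Mixed-Integer Programming Formulation

In this section, we first extract the three local conditions from the MIP. We then derive the bound at the leaves and use it to follow the algorithm.

### 3.1 Balanced Surfaces

**Definition 1** Consider a terrain and a real vector $b$ on its nodes, called the *supply*. Given a vector $H\ge h$, an arc from $u$ to $v$ is *open* if $H_v<h_u$. We call $H$ *balanced for $b$* if there is a real vector $g$ on the arcs such that:

- **(B1)** $a_v(H_v-h_v)=b_v+\operatorname{net}_g(v)$ for every node $v$.
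- **(B2)** $H_u=\max\{h_u,H_v\}$ for every arc from $u$ to $v$.
- **(B3)** Every open arc $r$ maximizes $g_r/\rho_r$ among the arcs leaving its start node.

The entries of $g$ may be negative, which allows us to subtract flows later.

**Lemma 1** *The surface $H:=h+x.\mathrm{wl}$ is balanced on $G^D$ for the supply $\mathrm{rain}\cdot a$.*

*Proof* Put $g_r:=f_r-f_{\overleftarrow r}$ for each arc $r$ of $G^D$. Then (B1) is (M1). Let $r$ lead from $u$ to $v$. If $r$ is full, (M2) gives $H_v=H_u\ge h_u$, so (B2) holds and $r$ is not open. If $r$ is not full, (M3) gives $H_v<h_u=H_u$, so (B2) holds again. In this case, (M4) and (M5) show that every arc $r'$ of $G^D$ leaving $u$ satisfies

$$g_{r'}/\rho_{r'}\le f_{r'}/\rho_{r'}\le f_r/\rho_r=g_r/\rho_r,$$

which is (B3). □

### 3.2 Water Levels at Leaves

The next lemma says that a leaf keeps its own supply, up to its capacity.

**Lemma 2** *Let $H$ be balanced for a supply $b$ that is nonnegative at all non-leaves. Then every leaf $u$ satisfies*
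$$a_u(H_u-h_u)\ge\min\{b_u,\operatorname{cap}(u)\}.$$

*Proof* We first show that $g_r\ge0$ for every open arc $r$. Suppose not, and choose an open arc $r$ with $g_r<0$ whose start node $v$ is as high as possible. By (B2), we have $H_v=h_v$. Hence, all arcs entering $v$ are open, and $g$ is nonnegative on them by the choice of $v$. By (B3), $g$ is negative on all arcs leaving $v$. Thus, $\operatorname{net}_g(v)>0$, and (B1) yields the contradiction $0=b_v+\operatorname{net}_g(v)>0$.

Now let $u$ be a leaf with $a_u(H_u-h_u)<\operatorname{cap}(u)$. Then all arcs entering $u$ are open and no arc leaves $u$. So $\operatorname{net}_g(u)\ge0$, and (B1) gives $a_u(H_u-h_u)\ge b_u$. □

### 3.3 Proof of Equal Water Levels

**Theorem 1** *Let the rainfall, the areas, and the ratios be positive, and let $D$ be a set of actions for which the resulting heights are pairwise distinct. Let $x$ be any feasible solution of the MIP taking exactly the actions in $D$, and let $y$ be the result of the algorithm on $G^D$. Then $x.\mathrm{wl}_v=y.\mathrm{wl}_v$ for all $v\in V$.*

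*Proof* Fix $H:=h+x.\mathrm{wl}$. We show that the algorithm maintains the following invariant, in which the supply is the stored water plus the rain still to come.

> The restriction of $H$ to the current terrain is balanced for $b:=e+(1-s)\cdot\mathrm{rain}\cdot a$. Moreover, $H_v=H_q$ for each current node $q$ and each $v\in\mathrm{repres}_q$.

The invariant holds initially by Lemma 1. Since $s\le1$ and $e$ vanishes at non-leaves, Lemma 2 applies whenever the invariant holds.

**Advancing the rain.** Step 2 adds $p\,(i-\mathrm{rain}\cdot a)=p\operatorname{net}_\varphi$ to $b$. Replacing $g$ by $g-p\varphi$ therefore preserves (B1). It also preserves (B3), because $\varphi_r/\rho_r$ is the same for all arcs leaving a given node. Condition (B2) is unaffected.

**Joining nodes.** Suppose that $\hat u$ is about to be joined with $\hat v$. By $(*)$, we have $b_{\hat u}\ge e_{\hat u}=\operatorname{cap}(\hat u)$. Lemma 2 gives $H_{\hat u}\ge h_{\hat v}$, and (B2) then gives
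$$H_{\hat u}=H_{\hat v}.$$
So $H$ is constant on the enlarged set $\mathrm{repres}_{\hat v}$.

Keep the values of $g$ on all surviving arcs. Each of these arcs retains its start node, its ratio, and the value of $H$ at its end node. Hence, (B2) and (B3) persist, and so does (B1) at all remaining nodes other than $\hat v$. To obtain (B1) at $\hat v$, add the old equations at $\hat u$ and $\hat v$ and subtract $a_{\hat u}(h_{\hat v}-h_{\hat u})=e_{\hat u}$. With all quantities taken before the join, this yields

$$(a_{\hat u}+a_{\hat v})(H_{\hat v}-h_{\hat v})=e_{\hat v}+(1-s)\cdot\mathrm{rain}\cdot(a_{\hat u}+a_{\hat v})+\operatorname{net}_g(\hat u)+\operatorname{net}_g(\hat v).$$

The deleted arcs cancel in the last two terms, whose sum is thus the net inflow at $\hat v$ after the join. This is (B1) at $\hat v$ in the new terrain.

**Termination.** When the algorithm stops, we have $s=1$ and $b=e$. Every current node $q$ satisfies
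$$a_q(H_q-h_q)\ge e_q.$$
For a leaf, this follows from Lemma 2 and $(*)$. For a non-leaf, it holds because $e_q=0$. Summing (B1) over all current nodes shows that the two sides have the same total, so equality holds at every node. For $v\in\mathrm{repres}_q$, we conclude that

$$x.\mathrm{wl}_v=H_v-h_v=H_q-h_v=e_q/a_q+h_q-h_v=y.\mathrm{wl}_v.\qquad\square$$

## 4 Conclusion

For pairwise distinct heights, the agreement between the MIP and the flooding algorithm follows from three local conditions that the algorithm preserves. The argument treats every set of actions directly and allows ties in Step 2 to be broken arbitrarily. Like the original theorem, it describes all feasible solutions and makes no statement about their existence.

Of the MIP, the proof uses only the rule for the heights, nonnegativity, and (M1)–(M5). Any reformulation that still implies these properties therefore yields the same water levels, which may help when the model is modified for larger instances.

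## References

1. Boeckmann J, Thielen C (2023) New ways in municipal flood mitigation: a mixed-integer programming approach and its practical application. Oper Res Forum 4:86
2. Boeckmann J (2023) Algorithms for municipal flood mitigation, related interdiction problems, and knapsack problems. Dissertation, Technical University of Munich
3. Liu Y, Snoeyink J (2005) Flooding triangulated terrain. In: Developments in Spatial Data Handling. Springer
4. Arge L, Revsbæk M, Zeh N (2010) I/O-efficient computation of water flow across a terrain. In: Proceedings of the 26th Symposium on Computational Geometry
5. Lowe A, Agarwal PK (2018) Flood-risk analysis on terrains under the multiflow-direction model. In: Proceedings of the 26th ACM SIGSPATIAL Conference. doi:10.1145/3274895.3274980
6. Lowe A, Svendsen SC, Agarwal PK, Arge L (2020) 1D and 2D flow routing on a terrain. In: Proceedings of the 28th ACM SIGSPATIAL Conference. arXiv:2009.08014
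7. Meyer F (2013) Flooding edge or node weighted graphs. arXiv:1305.5756
8. Levine L, Peres Y (2010) Scaling limits for internal aggregation models with multiple sources. J Anal Math 111:151–219. arXiv:0712.3378
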